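# Full Swap Regret Without Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Fishelson, Kleinberg, Okoroafor, Paes Leme, Schneider and Teng (2025), which bounds full swap regret over a $d$-dimensional convex set for five classes of Lipschitz losses. We obtain all five rates, with the same dependence on the parameters of the losses and with $\mathrm{poly}(d,T)$ time per round. The $\tilde O(T^{(d+1)/(d+3)})$ bound for structured games and the $\tilde O(T^{1/3})$ bound for $\ell_2$-calibration follow.

One multiplicative update on a finite set of actions serves all five classes. Its regret against a swap function is controlled by the squared distances that the function moves the actions. Under strong convexity, these distances are controlled by the regret itself. The proof uses no triangulation, rounding procedure or gradient descent, and it assumes no regret bound or polytope approximation theorem.

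## 1 Introduction

A learner has low swap regret if no rule of the form "whenever I played $s$, I should have played $\phi(s)$" would have helped it much. When every player of a repeated game has this guarantee, the average play approaches the set of correlated equilibria. With $n$ actions, the algorithm of Blum and Mansour (2007) has swap regret $\tilde O(\sqrt{nT})$, which says little when $n$ is large or infinite. Fishelson et al. (2025) showed how to remove the dependence on $n$ when the actions lie in a low-dimensional space. Our purpose is to simplify their proof.

### 1.1 Games with low-dimensional payoffs

In a *$d$-dimensional structured game*, the Learner's payoff for action $i$ against action $j$ is $\langle v_i,w_j\rangle$, where $v_i$ and $w_j$ lie in the unit ball of $\mathbb R^d$.

**Theorem 1** (Fishelson et al., 2025). *In every $d$-dimensional structured game, the Learner can guarantee swap regret $\tilde O(T^{(d+1)/(d+3)})$. Given a convex decomposition oracle, each round takes $\mathrm{poly}(d,T)$ time.*

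### 1.2 Full swap regret over convex sets

Theorem 1 comes from a more general problem. In round $t$, a learner chooses a finitely supported distribution $\mathbf x_t$ on a convex set $\mathcal K\subseteq\mathbb R^d$, and an adversary then reveals a loss $\ell_t:\mathcal K\to\mathbb R$. The *full swap regret* is
$$
\mathsf{FullSwapReg}=\sup_{\phi:\mathcal K\to\mathcal K}\ \sum_{t=1}^T\sum_s \mathbf x_t[s]\big(\ell_t(s)-\ell_t(\phi(s))\big).
$$

**Theorem 2** (Informal version of Theorem 9). *For Lipschitz losses, full swap regret $\tilde O(T^{(d+1)/(d+2)})$ is efficiently attainable. The exponent improves to $\frac{d+2}{d+4}$ for smooth losses, $\frac{d+1}{d+3}$ for concave losses, $\frac{d}{d+1}$ for strongly convex losses, and $\frac{d}{d+2}$ for losses that are strongly convex and smooth.*

**Calibrated forecasts.** Suppose $\mathbf x_t$ is a distribution over forecasts in $[0,1]$ of a bit $b_t$. Let $G_s=\sum_t\mathbf x_t[s]$ and $\bar b_s=G_s^{-1}\sum_t\mathbf x_t[s]b_t$. The *$\ell_2$-calibration error* is $\sum_sG_s(s-\bar b_s)^2$.

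**Corollary 3** (Fishelson et al., 2025). *A forecaster can guarantee $\ell_2$-calibration error $O(T^{1/3}\log T)$.*

**Proof techniques.** The original proof uses two algorithms. For the first three rates, it runs Blum–Mansour with multiplicative weights on a discretization of $\mathcal K$. For the last two, it runs a weighted form of gradient descent for each point of the discretization, and rounds the iterates back to the discretization. For smooth losses, the rounding uses a triangulation. This is built by applying the Bronshteyn–Ivanov theorem twice, once to $\mathcal K$ and once to an epigraph in $\mathbb R^{d+1}$.

Our learner and its internal state stay on a set $S$ of $N$ points, so there is nothing to round. A short potential argument (Lemma 7) bounds its regret against any $\phi:S\to S$ by
$$
\frac{N\log N}{\eta}+\eta L^2\sum_{s}G_s\|s-\phi(s)\|^2 ,
$$
where $\eta$ is the learning rate and $L$ is the Lipschitz constant. When $\mathcal K$ has diameter 1, the sum is at most $T$, which gives the first three rates. For $\alpha$-strongly convex losses, a point far from its best replacement must have large regret. Up to discretization error, the sum is then at most $4/\alpha$ times the regret, and it can be moved to the other side of the inequality. This gives the last two rates.

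All that we ask of $S$ is that it contain an approximate minimizer of each loss. For this it is enough to project a grid onto $\mathcal K$ (Lemma 5).

### 1.3 Related work

**Swap regret.** Playing the stationary distribution of a learned Markov chain is the idea of Blum and Mansour (2007). The rates above, the reduction in Section 3, and the treatment of calibration as full swap regret are taken from Fishelson et al. (2025). We do not treat their separate result on a prescribed grid of forecasts. Hu, Schneider and Wu (2026) answered a question of that paper by obtaining $\tilde O(\sqrt T)$ swap regret for convex losses on an interval.

**Second-order bounds.** Our update is the Prod rule of Cesa-Bianchi, Mansour and Stoltz (2007), applied to differences of losses as in Gaillard, Stoltz and van Erven (2014). Using curvature to absorb a second-order term is a familiar source of fast rates (van Erven and Koolen, 2016; Koolen, Grünwald and van Erven, 2016). The step is especially short here because the weights attached to $s$ measure losses relative to $s$ itself. The second-order term therefore involves two points that do not change with time.

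**Calibration.** The rounding approach of Fishelson et al. is used again by Luo, Senapati and Sharan (2025) and by Chen, Huang, Jordan and Luo (2026). The work closest to ours in method is Okoroafor (2026). It cancels a second-order term against the curvature of a proper loss, and obtains $\tilde O(T^{1/3})$ swap regret for forecasts of a binary outcome. That argument goes through multicalibration and randomizes between adjacent grid points of $[0,1]$. Ours works directly with loss values, so it applies in every dimension and to all five classes.

**Polytope approximation.** Projecting a net of a surrounding sphere onto a convex body is the construction of Dudley (1974) and Bronshteyn and Ivanov (1975). Lemma 5(c) is essentially their argument. Projecting a net of the solid ball handles smooth losses by the same calculation.

## 2 Preliminaries

### 2.1 Loss Classes

Throughout, $T\ge2$, norms are Euclidean, and $\mathcal K\subseteq\mathbb R^d$ is a compact convex set of diameter 1. After a translation, $0\in\mathcal K$, so $\mathcal K$ lies in the unit ball. All losses are $L$-Lipschitz, so every learner has $\mathsf{FullSwapReg}\le LT$.

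A loss $f$ is *$\beta$-smooth* if for each $u\in\mathcal K$ there is a vector $g$ with
$$
f(x)\le f(u)+\langle g,x-u\rangle+\tfrac\beta2\|x-u\|^2\qquad\text{for all }x\in\mathcal K. \tag{1}
$$
We may take $\|g\|\le L$. Indeed, if $u$ is in the relative interior of $\mathcal K$, project $g$ onto the span of $\mathcal K$, put $x=u-\tau g$, and let $\tau\downarrow0$. For other $u$, pass to a limit of relative interior points. Concave losses have supergradients on the relative interior, so they satisfy (1) in the same way, with $\beta=0$.

A loss $f$ is *$\alpha$-strongly convex* if $f-\frac\alpha2\|\cdot\|^2$ is convex. If $u$ minimizes such an $f$ over $\mathcal K$, then
$$
\tfrac\alpha2\|x-u\|^2\le f(x)-f(u)\qquad\text{for all }x\in\mathcal K. \tag{2}
$$
This follows by letting $\tau\downarrow0$ in $f(u)\le(1-\tau)f(u)+\tau f(x)-\frac\alpha2\tau(1-\tau)\|x-u\|^2$. Some $x\in\mathcal K$ has $\|x-u\|\ge\frac12$, so (2) also gives $\alpha\le4L$.

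Each of the five classes in Theorem 2 is closed under convex combinations.

### 2.2 Discretizations

**Definition 4.** A finite set $S\subseteq\mathcal K$ is *$\delta$-accurate* for a class $\mathcal L$ if $\min_Sf\le\min_{\mathcal K}f+\delta$ for every $f\in\mathcal L$.

**Lemma 5.** *Let $m\ge1$ and $\epsilon=18/m$. There is a $\delta$-accurate set $S$ with*

- *(a) $|S|\le m^d$ and $\delta=L\epsilon$, for $L$-Lipschitz losses;*
- *(b) $|S|\le m^d$ and $\delta=(L+\beta)\epsilon^2$, for $L$-Lipschitz, $\beta$-smooth losses;*
- *(c) $|S|\le9m^{d-1}$ and $\delta=L\epsilon^2$, for $L$-Lipschitz concave losses.*

*It can be built with $\mathrm{poly}(d)\,m^d$ arithmetic operations and at most $m^d$ projections onto $\mathcal K$.*

The proof is in Appendix A.

## 3 Reducing Structured Games to Full Swap Regret

Consider a structured game, and let $y_t$ be the average of the vectors $w_j$ under the Adversary's mixed action in round $t$. If the Learner plays mixed actions $\mathbf p_t$, its swap regret is
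$$
\max_{\psi:[n]\to[n]}\sum_t\sum_i\mathbf p_t[i]\,\langle v_{\psi(i)}-v_i,y_t\rangle .
$$
Given $s\in\mathrm{conv}\{v_1,\dots,v_n\}$, a *convex decomposition oracle* returns in $\mathrm{poly}(d)$ time a fixed mixed action $\mathbf p^s$ with $\sum_i\mathbf p^s[i]v_i=s$.

**Lemma 6** (Fishelson et al., 2025). *The swap regret of $\mathbf p_t=\sum_s\mathbf x_t[s]\,\mathbf p^s$ is at most the full swap regret of $\mathbf x_t$ on $\mathrm{conv}\{v_i\}$ against the losses $\ell_t(x)=-\langle x,y_t\rangle$.*

*Proof.* Given $\psi$, let $\phi(s)=\sum_i\mathbf p^s[i]v_{\psi(i)}\in\mathrm{conv}\{v_i\}$. Then
$$
\sum_i\mathbf p_t[i]\langle v_{\psi(i)}-v_i,y_t\rangle=\sum_s\mathbf x_t[s]\big(\ell_t(s)-\ell_t(\phi(s))\big).\qquad\blacksquare
$$

*Proof of Theorem 1.* If all the $v_i$ coincide, there is no regret. Otherwise, rescale $\mathrm{conv}\{v_i\}$ to diameter 1. The losses in Lemma 6 are then linear and 2-Lipschitz, and the concave case of Theorem 9 below applies. Forming $\mathbf p_t$ needs one oracle call for each of the $O(T)$ points in the support of $\mathbf x_t$. $\blacksquare$

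## 4 The Algorithm: Blum–Mansour with a Second-Order Update

**Algorithm 1.** The inputs are a finite set $S\subseteq\mathcal K$ and a learning rate $0<\eta\le\frac1{2L}$. Set $W_1(s,s')=1$ for all $s,s'\in S$. In round $t$:

1. Let $R_t(s)=\sum_{s'}W_t(s,s')$ and $Q_t(s,s')=W_t(s,s')/R_t(s)$.
2. Play the stationary distribution $\mathbf x_t$ of $Q_t$, so that $\mathbf x_tQ_t=\mathbf x_t$.
3. Observe $\ell_t$ and set
$$
W_{t+1}(s,s')=W_t(s,s')\Big(1+\eta\,\mathbf x_t[s]\big(\ell_t(s)-\ell_t(s')\big)\Big).
$$

Every factor in step 3 lies in $[\frac12,\frac32]$. Hence $Q_t$ has positive entries, and $\mathbf x_t$ is unique and positive. Write $N=\max(|S|,2)$ and $G_s=\sum_t\mathbf x_t[s]$, and note that $\sum_sG_s=T$.

**Lemma 7.** *For every $\phi:S\to S$,*
$$
\sum_{t,s}\mathbf x_t[s]\big(\ell_t(s)-\ell_t(\phi(s))\big)\le\frac{N\log N}\eta+\eta L^2\sum_sG_s\|s-\phi(s)\|^2 .
$$

*Proof.* By step 3,
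$$
\frac{R_{t+1}(s)}{R_t(s)}=1+\eta\,\mathbf x_t[s]\Big(\ell_t(s)-\sum_{s'}Q_t(s,s')\ell_t(s')\Big).
$$
Since $\mathbf x_tQ_t=\mathbf x_t$, these ratios have average 1 over $s\in S$. By the AM–GM inequality, their product is at most 1. Therefore
$$
\prod_sW_{T+1}(s,\phi(s))\le\prod_sR_{T+1}(s)\le\prod_sR_1(s)\le N^N .
$$
The left side equals $\prod_{t,s}(1+\eta r_{t,s})$, where $r_{t,s}=\mathbf x_t[s](\ell_t(s)-\ell_t(\phi(s)))$. Taking logarithms and using $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$ gives
$$
\eta\sum_{t,s}r_{t,s}\le N\log N+\eta^2\sum_{t,s}r_{t,s}^2 .
$$
Finally, $r_{t,s}^2\le\mathbf x_t[s]\,L^2\|s-\phi(s)\|^2$. $\blacksquare$

**Theorem 8.** *Let the losses come from a class $\mathcal L$ of $L$-Lipschitz functions that is closed under convex combinations, and let $S$ be $\delta$-accurate for $\mathcal L$.*

*(i) With $\eta=\frac1L\min\{\frac12,\sqrt{N\log N/T}\}$, Algorithm 1 satisfies*
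$$
\mathsf{FullSwapReg}\le\delta T+2L\sqrt{TN\log N}.
$$
*(ii) If the functions in $\mathcal L$ are $\alpha$-strongly convex, then with $\eta=\alpha/(8L^2)$ it satisfies*
$$
\mathsf{FullSwapReg}\le3\delta T+\frac{16L^2}\alpha N\log N .
$$

*Proof.* Let $f_s=G_s^{-1}\sum_t\mathbf x_t[s]\ell_t\in\mathcal L$ be the average loss faced when playing $s$, and let $u_s$ minimize $f_s$ over $\mathcal K$. The best swap function sends $s$ to $u_s$, so
$$
\mathsf{FullSwapReg}=\sum_sG_s\big(f_s(s)-f_s(u_s)\big). \tag{3}
$$
Choose $\phi(s)\in S$ with $f_s(\phi(s))\le f_s(u_s)+\delta$. Lemma 7 gives
$$
\mathsf{FullSwapReg}\le\delta T+\frac{N\log N}\eta+\eta L^2V,\qquad\text{where } V=\sum_sG_s\|s-\phi(s)\|^2. \tag{4}
$$

(i) If $N\log N\ge T/4$, the claim follows from the trivial bound $LT$. Otherwise, substitute the value of $\eta$ and the bound $V\le T$ into (4).

(ii) This $\eta$ is at most $\frac1{2L}$ because $\alpha\le4L$. By (2),
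$$
\|s-\phi(s)\|^2\le2\|s-u_s\|^2+2\|\phi(s)-u_s\|^2\le\frac4\alpha\big(f_s(s)-f_s(u_s)+\delta\big).
$$
Summing with weights $G_s$ and using (3), we get $\eta L^2V\le\frac12(\mathsf{FullSwapReg}+\delta T)$. Substitute this into (4) and rearrange. $\blacksquare$

## 5 Full Swap Regret Rates

We can now prove the main theorem of Fishelson et al. (2025). Their statement has $\log T$ where the first three rows below have $\sqrt{\log T}$.

**Theorem 9.** *Let $\mathcal K\subseteq\mathbb R^d$ be a compact convex set of diameter 1, and let the losses be $L$-Lipschitz. For suitable $S$ and $\eta$, Algorithm 1 has the following guarantees, with absolute implied constants. In each case $|S|=O(T)$, and each round takes $\mathrm{poly}(d,T)$ time.*

| Further assumption on the losses | $\mathsf{FullSwapReg}$ |
|---|---|
| none | $O\big(L\,T^{\frac{d+1}{d+2}}\sqrt{\log T}\big)$ |
| $\beta$-smooth | $O\big((L+\beta)\,T^{\frac{d+2}{d+4}}\sqrt{\log T}\big)$ |
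| linear or concave | $O\big(L\,T^{\frac{d+1}{d+3}}\sqrt{\log T}\big)$ |
| $\alpha$-strongly convex | $O\big(L\,(L/\alpha)^{\frac1{d+1}}\,T^{\frac d{d+1}}\log T\big)$ |
| $\alpha$-strongly convex and $\beta$-smooth | $O\big((\beta+L^2/\alpha)\,T^{\frac d{d+2}}\log T\big)$ |

*Proof.* Take $S$ from Lemma 5 and $\eta$ from Theorem 8, with $m$ as in the table below. In row 4 we may assume $m\ge1$, since otherwise the claim follows from the trivial bound $LT\le LT/m$. In every row $m^d\le4T$, so $N=O(T)$ and $\log N=O(\log T)$.

| Row | Lemma 5, Theorem 8 | Resulting bound, up to a constant | $m$ |
|---|---|---|---|
| 1 | (a), (i) | $LT/m+L\sqrt{Tm^d\log T}$ | $T^{1/(d+2)}$ |
| 2 | (b), (i) | $(L+\beta)T/m^2+L\sqrt{Tm^d\log T}$ | $T^{1/(d+4)}$ |
| 3 | (c), (i) | $LT/m^2+L\sqrt{Tm^{d-1}\log T}$ | $T^{1/(d+3)}$ |
| 4 | (a), (ii) | $LT/m+(L^2/\alpha)\,m^d\log T$ | $(\alpha T/L)^{1/(d+1)}$ |
| 5 | (b), (ii) | $(L+\beta)T/m^2+(L^2/\alpha)\,m^d\log T$ | $T^{1/(d+2)}$ |

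Substituting $m$ gives the stated rates. In row 5 we also use $L\le4L^2/\alpha$.

A round consists of $|S|$ evaluations of the loss and $O(N^3)$ arithmetic operations, with $\mathbf x_t$ found by Gaussian elimination. $\blacksquare$

As in the original algorithms, the discretization is fixed before play begins. By Lemma 5, building it takes $\mathrm{poly}(d)\,T$ operations and $O(T)$ projections onto $\mathcal K$.

*Proof of Corollary 3.* Take $\mathcal K=[0,1]$ and $\ell_t(x)=(x-b_t)^2$, so that $L=\alpha=\beta=2$. Then $f_s(x)$ equals $(x-\bar b_s)^2$ plus a constant, and (3) is exactly the $\ell_2$-calibration error. Apply row 5 with $d=1$. $\blacksquare$

## Appendix A. Existence of accurate discretizations

*Proof of Lemma 5.* If $\epsilon\ge1$, then $\delta\ge L$ and $S=\{0\}$ works. So let $\epsilon<1$.

Every point of $\mathbb R^d$ is within distance $\epsilon$ of the grid $\frac{2\epsilon}{\sqrt d}\mathbb Z^d$. Let $Z$ be the set of grid points of norm at most $2+\epsilon$, and let $Z'\subseteq Z$ consist of those of norm at least $2-\epsilon$. Let $\Pi$ be the Euclidean projection onto $\mathcal K$. We take $S=\Pi(Z)$ in parts (a) and (b), and $S=\Pi(Z')$ in part (c).

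**Accuracy.** Let $u$ minimize $f$ over $\mathcal K$. For (a), pick $z\in Z$ within $\epsilon$ of $u$. Then $\|\Pi(z)-u\|\le\epsilon$, so $f(\Pi(z))\le f(u)+L\epsilon$.

For (b) and (c), let $g$ be as in (1), with $\|g\|\le L$. Given $\lambda>0$ with $\lambda\beta\le1$, pick a grid point $z=u-\lambda g+h$ with $\|h\|\le\epsilon$, and let $s=\Pi(z)$. Since $u\in\mathcal K$, the projection satisfies $\langle z-s,\,s-u\rangle\ge0$. Substituting for $z$ gives
$$
\lambda\langle g,s-u\rangle+\|s-u\|^2\le\langle h,s-u\rangle\le\tfrac12\epsilon^2+\tfrac12\|s-u\|^2 .
$$
Together with (1), this yields
$$
f(s)-f(u)\le\langle g,s-u\rangle+\frac1{2\lambda}\|s-u\|^2\le\frac{\epsilon^2}{2\lambda}. \tag{5}
$$

- For (b), take $\lambda=1/(L+\beta)$. Then $\|u-\lambda g\|\le2$, so $z\in Z$, and (5) gives the claim.
- For (c), we have $\beta=0$, so every $\lambda>0$ is allowed. If $g=0$, then $f$ is constant by (1). Otherwise, choose $\lambda$ with $\|u-\lambda g\|=2$, so that $z\in Z'$. Since $\|u\|\le1$, we have $1/\lambda\le\|g\|\le L$, and (5) gives the claim.

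**Size.** Center a cube of side $2\epsilon/\sqrt d$ at each grid point. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so the ball of radius 4 has at most the volume of $(9/\epsilon)^d=(m/2)^d$ cubes. It contains all the cubes centered in $Z$, so $|Z|\le(m/2)^d$.

The cubes centered in $Z'$ lie between the spheres of radii $2-2\epsilon$ and $2+2\epsilon$. This shell occupies a fraction $(\frac{1+\epsilon}2)^d-(\frac{1-\epsilon}2)^d\le d\epsilon$ of the ball of radius 4. Hence
$$
|Z'|\le d\epsilon\,(m/2)^d=18\,d\,2^{-d}m^{d-1}\le9m^{d-1}.
$$

**Construction.** List $Z$ one coordinate at a time, keeping the prefixes of norm at most $2+\epsilon$. Each such prefix extends by zeros to a point of $Z$, so this takes $\mathrm{poly}(d)\,|Z|$ operations. Then project the points of $Z$, or those of $Z'$. $\blacksquare$
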